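# Comparison and Converse Theorems for Basins of Attraction of Bistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when inequalities between vector fields yield inclusions between basins of attraction. Sootla and Mauroy estimate the basin of a bistable system by enclosing its vector field between those of two bistable monotone systems. For systems on a product of intervals, we require only that each bounding system have ordered basins and that the inequality hold on its separatrix. We then give necessary and sufficient conditions for the closures of the basins to be nested, and show that the closures cannot be omitted. We also prove converse theorems for vector fields that point strictly into a compact box. Every compact estimate in the interior of the box that survives arbitrary decreases and small increases of the vector field is certified by a bistable strongly monotone system, which can be built from finitely many samples. With one additional state, such systems certify every compact subset of the basin of every continuously differentiable bistable system in this setting.

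## I. Introduction

Many models in biology have two stable fixed points, and their long-term behavior is described by the two basins of attraction. These sets have a simple geometry when the system is *monotone*, that is, when its flow preserves a partial order [3]. Most models are at best near-monotone [4], and a common remedy is to bound them by monotone ones (see e.g. [5], [6]).

Sootla and Mauroy [1, Theorem 1] applied this idea to basins of attraction. They consider bistable systems with vector fields $g\preceq f\preceq h$, where $g$ and $h$ are monotone, and place a basin of $f$ between those of $g$ and $h$. They leave two problems open. One is to extend their estimate for uncertain parameters beyond monotone systems. The other is to find an algorithm whose bounding systems are guaranteed to be both bistable and monotone.

Their result was used for pulse control in [7]. Later work embeds a non-monotone system in a monotone one with twice as many states, which yields invariant and attractive hyperrectangles [8]; the tightest embedding of this kind is given in [9]. In another direction, robust safety is known to be certified by barrier functions [10], [11]. For monotone discrete-time systems with upper-closed unsafe sets, the barrier can be chosen increasing [12]. To our knowledge, the estimates that bistable monotone bounding systems can provide for a non-monotone system have not been characterized.

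We first strengthen the comparison theorem for systems on a product of intervals (Theorem 1). Monotonicity is replaced by a weaker property, which we call *ordered basins* and which also holds for the eventually monotone systems of [2] when their two fixed points are ordered. The inequalities are imposed only on two separatrices, and the conditions on the fixed points become necessary and sufficient. The conclusion concerns the closures of the basins. This is unavoidable, since the inner inclusion stated in [1] can fail without them.

We then prove three converse results for vector fields that point strictly into a compact box. For a $C^1$ upper bounding system with a hyperbolic upper fixed point, ordered basins are necessary (Theorem 2). For a general bistable system, strongly monotone bounding systems exhaust the largest estimate that is robust to arbitrary decreases and small increases of the vector field (Theorem 3). With one additional state, they exhaust the whole basin of any $C^1$ bistable system (Theorem 4). The proof of Theorem 3 is algorithmic, and it solves the second problem of [1] for bounding systems in our sense. In the original sense they need not exist, even when both basins are half-planes.

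Several of our tools are borrowed. The invariance argument is of Bony–Brezis type [13]. Making a system monotone by adding a large term that vanishes on an unordered hypersurface is Smale's idea [14] (see also [15]), and so is the use of a hyperplane in one more dimension. Barriers were obtained from inflated reachable sets in [10], [11], and lower sets were represented by finitely many points in [1], [16]. We establish bistability of certain non-monotone systems with Rantzer's density functions [17].

Section II fixes the notation, and Section III studies lower sets. Section IV contains the comparison theorem and its converses. The algorithm is given in Section V, followed by examples in Section VI and concluding remarks in Section VII.

## II. Preliminaries

We consider systems $\dot x=f(x)$ on a set $\mathcal D\subseteq\mathbb R^n$ that is a product of closed intervals, bounded or not, with nonempty interior. Vector fields are locally Lipschitz, and the flow $\phi_f(t,x)$ is assumed to exist in $\mathcal D$ for all $t\ge0$. Open sets and closures are relative to $\mathcal D$, whereas $\operatorname{int}$ and $\partial$ refer to $\mathbb R^n$. Smooth means $C^\infty$, $|\cdot|$ is the maximum norm, and $\mathbf 1$ is the vector of ones.

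*Partial Orders and Monotone Systems.* We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if all these inequalities are strict. The entrywise minimum and maximum are $x\wedge y$ and $x\vee y$, and $[x,y]=\{z\mid x\preceq z\preceq y\}$. A set is *order-convex* if it contains $[x,y]$ whenever it contains $x$ and $y$.

**Definition 1.** A system is *eventually monotone* if for all $x\preceq y$ there is $T\ge0$ such that $\phi_f(t,x)\preceq\phi_f(t,y)$ for $t\ge T$. It is *uniformly* eventually monotone if one $T$ serves all pairs, and *monotone* if $T=0$ does. It is *strongly monotone* if $\phi_f(t,x)\ll\phi_f(t,y)$ whenever $x\preceq y$, $x\ne y$ and $t>0$. ⋄

We use two classical facts [3]. A $C^1$ system whose Jacobian has positive off-diagonal entries is strongly monotone. If $f\preceq h$ on $\mathcal D$ and either system is monotone, then $\phi_f(t,x)\preceq\phi_h(t,y)$ for $x\preceq y$ and $t\ge0$ (the *comparison principle*).

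*Bistable Systems.* The first two of the following assumptions come from [1].

- **A1.** There are two distinct asymptotically stable fixed points $x_f^\ast$, $x_f^\bullet$ whose basins $\mathcal B_f^\ast$, $\mathcal B_f^\bullet$ have a dense union in $\mathcal D$.
- **A2.** $x_f^\ast\preceq x_f^\bullet$.
- **A3.** $\mathcal D=[0,1]^n$, with $f_i(x)>0$ if $x_i=0$ and $f_i(x)<0$ if $x_i=1$.

Any compact box can be rescaled to the unit cube. We call a system *bistable* if it satisfies A1. We denote the closures of its basins by $\mathcal C_f^\ast$, $\mathcal C_f^\bullet$, and call $\Sigma_f=\mathcal C_f^\ast\cap\mathcal C_f^\bullet$ its *separatrix*. The closures are forward-invariant and cover $\mathcal D$. Each basin is open and misses the closure of the other.

*Lyapunov Functions.* We need a variant of the standard integral construction of maximal Lyapunov functions (cf. [18]).

**Proposition 1.** Let $\mathcal D$ be compact, let $u\in C^r$ with $1\le r\le\infty$, and let $z$ be an asymptotically stable fixed point of $u$ with basin $\mathcal B$. Let $\chi\ge0$ be a $C^r$ function that vanishes near $z$ and satisfies $\liminf_{t\to\infty}\chi(\phi_u(t,y))>0$ for all $y\notin\mathcal B$. Then, for any $T\ge0$, the function
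$$W(y)=\int_T^\infty e^t\chi(\phi_u(t,y))\,dt$$
is $C^r$ on $\mathcal B$ and satisfies $\nabla W\cdot u\le-W$ there. Its sublevel sets are compact subsets of $\mathcal B$. ⋄

*Proof:* Convergence to $z$ is locally uniform in $\mathcal B$, so the integral is locally taken over a bounded interval and is $C^r$. Outside $\mathcal B$ we have $W=\infty$, and $W$ is lower semicontinuous by Fatou's lemma. This proves the claim about sublevel sets. Finally, $W(\phi_u(s,y))\le e^{-s}W(y)$ for $s\ge0$. ∎

## III. Lower Sets and Ordered Basins

A set $L\subseteq\mathcal D$ is a *lower set* if it contains every point of $\mathcal D$ lying below one of its points. Upper sets are defined symmetrically.

**Definition 2.** A bistable system has *ordered basins* if there are no $x\in\mathcal B^\ast$ and $y\in\mathcal B^\bullet$ with $y\preceq x$. ⋄

This property is preserved if we reflect the state space and exchange the labels $\ast$ and $\bullet$. We refer to this operation as *reflection*. It reverses inequalities between vector fields.

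**Proposition 2.** Consider a bistable system.

(i) It has ordered basins if and only if $\mathcal C^\ast$ is a lower set, and if and only if $\mathcal C^\bullet$ is an upper set.

(ii) If it is eventually monotone and satisfies A2, then its basins are ordered and order-convex.

(iii) If $\mathcal B^\ast$ is order-convex, then $\operatorname{int}(\mathcal C^\ast)\subseteq\mathcal B^\ast$. ⋄

*Proof:* (i) If $\mathcal C^\ast$ is a lower set, the basins are ordered because $\mathcal C^\ast\cap\mathcal B^\bullet=\emptyset$.

Conversely, let $U$ be the set of points of $\mathcal D$ lying below a point of $\mathcal B^\ast$. It is open: if $y\preceq x\in\mathcal B^\ast$ and $y'$ is close to $y$, then $y'\preceq x\vee y'\in\mathcal B^\ast$. If the basins are ordered, $U$ misses $\mathcal B^\bullet$ and hence $\mathcal C^\bullet$. Thus $\mathcal B^\ast\subseteq U\subseteq\mathcal C^\ast$. If $y\preceq x=\lim x_j$ with $x_j\in U$, then $y=\lim(y\wedge x_j)$ lies in the closure of $U$. So $\mathcal C^\ast$ is a lower set. The second equivalence follows by reflection.

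(ii) A pair violating Definition 2 gives $x^\bullet\preceq x^\ast$ in the limit. This contradicts A2, since the fixed points are distinct. If $a\preceq y\preceq b$ with $a,b$ in one basin, the trajectory of $y$ is eventually squeezed between those of $a$ and $b$, as observed in [2].

(iii) Every $y\in\operatorname{int}(\mathcal C^\ast)$ satisfies $a\ll y\ll b$ for some $a,b\in\mathcal B^\ast$. ∎

The next result takes the place of the comparison principle and does not require monotonicity.

**Proposition 3.** Let $L$ be a closed lower set that is forward-invariant for $h$. Let $\xi:[0,T]\to\mathcal D$ be a $C^1$ curve with $\xi(0)\in L$ such that, for some $\gamma\ge0$,
$$\dot\xi\preceq h(\xi)+\gamma\operatorname{dist}(\xi,L)\mathbf 1\quad\text{whenever }\xi\notin L.\tag{1}$$
Then $\xi(t)\in L$ for all $t\in[0,T]$. ⋄

*Proof:* If $x\in\mathcal D$, $z\in L$, $s\ge0$ and $x\preceq z+s\mathbf 1$, then $x\wedge z\in L$, so $\operatorname{dist}(x,L)\le s$.

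Put $d(t)=\operatorname{dist}(\xi(t),L)$. Let $\ell$ be a Lipschitz constant of $h$ on a compact set containing the curve and its nearest points in $L$. If $d(t)>0$ and $z\in L$ is nearest to $\xi(t)$, then (1) gives
$$\xi(t+\tau)\preceq\phi_h(\tau,z)+\big[(1+(\ell+\gamma)\tau)d(t)+o(\tau)\big]\mathbf 1$$
as $\tau\downarrow0$. Since $\phi_h(\tau,z)\in L$, the upper right derivative of $d$ is at most $(\ell+\gamma)d$ wherever $d>0$. As $d(0)=0$, Gronwall's inequality gives $d\equiv0$. ∎

## IV. Comparison of Basins of Attraction

### A. The Comparison Theorem

**Theorem 1.** Let $g$, $f$, $h$ be bistable on $\mathcal D$. Assume that $g$ and $h$ have ordered basins and that
$$g\preceq f\ \text{ on }\Sigma_g,\qquad f\preceq h\ \text{ on }\Sigma_h.\tag{2}$$
Then:

(i) $\mathcal C_f^\ast\supseteq\mathcal C_h^\ast$ if and only if $x_f^\bullet\notin\mathcal C_h^\ast$;

(ii) $\mathcal C_g^\ast\supseteq\mathcal C_f^\ast$ if and only if $x_f^\ast\notin\mathcal C_g^\bullet$.

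Part (i) does not use $g$, and part (ii) does not use $h$. If one of these inclusions holds and the larger basin is order-convex, then that basin contains every point of the smaller basin lying in $\operatorname{int}(\mathcal D)$. ⋄

*Proof:* (i) By Proposition 2, $L=\mathcal C_h^\ast$ is a lower set. Let $x\notin L$ and let $z\in L$ be nearest to $x$. The segment from $z$ to $x$, with $z$ removed, lies in $\mathcal D\setminus L\subseteq\mathcal C_h^\bullet$. Hence $z\in\Sigma_h$ and $f(z)\preceq h(z)$. It follows that $f(x)\preceq h(x)+\gamma|x-z|\mathbf 1$, with $\gamma$ uniform on bounded sets. By Proposition 3, $L$ is forward-invariant for $f$.

If $x_f^\bullet\notin L$, then the closed set $L$ misses $\mathcal B_f^\bullet$. The open set $\mathcal B_h^\ast$ therefore misses $\mathcal C_f^\bullet$ and lies in $\mathcal C_f^\ast$. Taking closures gives the inclusion. The converse holds because $x_f^\bullet\notin\mathcal C_f^\ast$.

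(ii) By reflection, $\mathcal C_g^\bullet$ is forward-invariant for $f$. If it does not contain $x_f^\ast$, then $\mathcal B_f^\ast\subseteq\mathcal D\setminus\mathcal C_g^\bullet\subseteq\mathcal C_g^\ast$. Otherwise the open set $\mathcal B_f^\ast$ meets $\mathcal B_g^\bullet$, and the inclusion fails.

The last statement follows from Proposition 2(iii). ∎

**Remark 1.** In [1, Theorem 1], all three systems satisfy A1–A2, $g$ and $h$ are monotone, $g\preceq f\preceq h$ on all of $\mathcal D$, and
$$x_g^\ast,x_f^\ast,x_h^\ast\in\mathcal B_g^\ast\cap\mathcal B_h^\ast,\qquad x_f^\bullet\notin[x_g^\ast,x_h^\ast].\tag{3}$$
On our domains, these hypotheses imply those of Theorem 1 and both of its fixed point conditions. Indeed, the basins of $g$ and $h$ are ordered by Proposition 2, and (3) gives $x_f^\ast\notin\mathcal C_g^\bullet$. The comparison principle gives $x_g^\ast\preceq x_f^\ast\preceq x_h^\ast$, so A2 and (3) yield $x_f^\bullet\not\preceq x_h^\ast$. By the comparison principle again, $\mathcal B_f^\bullet$ misses $\mathcal B_h^\ast$, and hence $x_f^\bullet\notin\mathcal C_h^\ast$. The stronger inclusion $\mathcal B_f^\ast\supseteq\mathcal B_h^\ast$ stated in [1] can fail (Section VI-A). ⋄

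In a continuous family of bistable systems, the fixed point conditions hold automatically.

**Corollary 1.** Let $f(x,p)$ be continuous, and nondecreasing in $p\in[p_{\min},p_{\max}]$. Assume that each system is bistable on $\mathcal D$, with $x^\ast(p)$ and $x^\bullet(p)$ continuous in $p$. If the systems at $p_{\min}$ and $p_{\max}$ have ordered basins, then
$$\mathcal C^\ast(p_{\min})\supseteq\mathcal C^\ast(p)\supseteq\mathcal C^\ast(p_{\max})$$
for all $p\in[p_{\min},p_{\max}]$. ⋄

*Proof:* Let $L=\mathcal C^\ast(p_{\max})$. The set $\mathcal P=\{p\mid x^\bullet(p)\notin L\}$ is relatively open and contains $p_{\max}$. We show that it is closed.

Let $p_j\in\mathcal P$ converge to $p$. Choose a compact neighborhood $U\subset\mathcal B^\bullet(p)$ of $x^\bullet(p)$, and a time $T>0$ at which the flow with parameter $p$ maps $U$ into its relative interior. For large $j$, the time-$T$ map with parameter $p_j$ sends $U$ into $U$, and $x^\ast(p_j)\notin U$. Thus $U$ misses $\mathcal B^\ast(p_j)$, so $x^\bullet(p)\notin\mathcal C^\ast(p_j)$. Theorem 1 gives $\mathcal C^\ast(p_j)\supseteq L$, and hence $p\in\mathcal P$.

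By connectedness, $\mathcal P$ is the whole interval, and Theorem 1(i) gives the second inclusion. The reflected argument and Theorem 1(ii) give the first. ∎

In particular, it suffices that the two extreme systems be eventually monotone and satisfy A2. This extends the parametric estimate of [1] to a class of non-monotone systems.

### B. Two Constructions of Bistable Systems

Our first construction turns an increasing barrier function into a bistable monotone bounding system.

**Proposition 4.** Let $f$ satisfy A3. Let $V$ be smooth, with $\nabla V\gg0$ on $\mathcal D$, $V(0)<0<V(\mathbf 1)$, and $\nabla V\cdot f<0$ on $S=\{V=0\}$. Then there is a smooth strongly monotone system $h$ satisfying A1–A3 such that
$$\mathcal B_h^\ast=\{V<0\},\qquad\mathcal B_h^\bullet=\{V>0\},\qquad f\ll h\ \text{ on }S.\quad\diamond$$

*Proof:* i) Choose a polynomial field $u\gg f$ so close to $f$ that it satisfies A3 and $\nabla V\cdot u<0$ on $S$. Let $\kappa$ be a Lipschitz constant of $u$. By A3, $-\kappa x_i<u_i(x)<\kappa(1-x_i)$, so $F(x)=x+u(x)/\kappa$ takes values in $(0,1)^n$. Define
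$$\theta_0=\frac{\nabla V\cdot(x-F)}{\nabla V\cdot(\mathbf 1-F)}.$$
On $S$ we have $\theta_0>0$, and also $\theta_0<1$ because $\nabla V\cdot(\mathbf 1-x)>0$ there.

Choose $\beta>0$ such that $0<\theta_0<1$ on $\{|V|\le2\beta\}$, $V(0)<-\beta$ and $V(\mathbf 1)>\beta$. Multiplying $\theta_0$ by a cutoff function gives a smooth $\theta:\mathcal D\to[0,1)$ equal to $\theta_0$ on $\{|V|\le\beta\}$. The map $G=F+\theta(\mathbf 1-F)$ takes values in $(0,1)^n$ and satisfies $G\succeq F$. Moreover,
$$\nabla V\cdot(G-x)=0\quad\text{on }\{|V|\le\beta\}.\tag{4}$$

ii) Let $\sigma(s)=1/(1+e^{-s})$. For $N>0$ put
$$H_i=\sigma\big(\sigma^{-1}(G_i)+NV\big),\qquad h(x)=\kappa\,(H(x)-x).\tag{5}$$
Then $h$ satisfies A3. The derivative $\partial_jH_i$ is a positive multiple of $\partial_j(\sigma^{-1}(G_i))+N\partial_jV$, so $h$ is strongly monotone for large $N$. On $S$ we have $H=G\succeq F$, and hence $h\succeq u\gg f$.

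iii) By (4), the derivative of $V$ along $h$ equals $\kappa\nabla V\cdot(H-G)$ on $\{|V|\le\beta\}$. This quantity has the sign of $V$ and is $O(|V|)$. Thus $S$ is forward-invariant, and every trajectory starting in $\{V<0\}$ enters $\{V\le-\beta\}$ and stays there.

Fix $r\in(0,1/2)$ with $Q=[0,r]^n\subseteq\{V\le-\beta\}$. Both $\sigma(s)$ and $\sigma'(s)$ are at most $e^s$, so $H$ and its Jacobian are $O(Ne^{-N\beta})$ on $\{V\le-\beta\}$. For large $N$, we therefore have $H\preceq(r/2)\mathbf 1$ on that set, and $H$ is a $1/2$-contraction of $Q$. Let $x_h^\ast$ be its fixed point. Trajectories in $\{V\le-\beta\}$ enter $Q$ and stay there, after which their distance to $x_h^\ast$ decays at an exponential rate of at least $\kappa/2$.

Symmetrically, $\{V>0\}$ is attracted to a stable fixed point $x_h^\bullet\gg\mathbf 1/2$. Since $S$ has empty interior, A1 and A2 follow. ∎

The second construction produces bistable systems below a given field $k$. We call a polygonal path in $\operatorname{int}(\mathcal D)$ *$k$-admissible* if each edge can be traversed with a constant velocity $v$ such that $v\ll k$ at all points of the edge. Two kinds of edges are always admissible:

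- an edge from $y$ to $y'\ll y$, traversed quickly;
- an edge on which $k\gg0$, traversed slowly.

**Proposition 5.** Let $k$ satisfy A3, and let a $k$-admissible path lead from $x$ to a point $z$ with $k(z)\gg0$. Then there is a smooth field $\tilde f\ll k$ satisfying A1–A3, with $x_{\tilde f}^\bullet=z$ and $x\in\mathcal B_{\tilde f}^\bullet$. ⋄

*Proof:* i) *A field steering $x$ to $z$.* Take an admissible path with the fewest edges. It is simple, since an intersection of non-adjacent edges or an overlap of adjacent ones would allow us to remove an edge.

Mollify the parametrization near each intermediate vertex. The new velocities are convex combinations of the two adjacent ones, so they remain $\ll k$ if the modification is sufficiently local. The two velocities are not opposite in direction, so some linear functional is positive on both, and the curve stays regular and simple. We obtain a smooth embedded arc $\Gamma\subset\operatorname{int}(\mathcal D)$ that is straight near $z$. If $x=z$, put $\Gamma=\{z\}$.

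Now define local vector fields. Near $z$, use $y\mapsto z-y$. Near any other point of $\Gamma$, use a smooth extension of the velocity. Near a point $p\notin\Gamma$, use a constant vector slightly below $k(p)$. A partition of unity gives a smooth field $u\ll k$ that satisfies A3, equals $z-y$ near $z$, and is a positive multiple of the forward tangent on $\Gamma\setminus\{z\}$. Hence $\Gamma$ is forward-invariant for $u$ and lies in the basin $\mathcal B$ of $z$.

ii) *A modification away from $\Gamma$.* Take a smooth $\chi\ge0$ that vanishes near $\Gamma$ and is a positive constant outside a compact subset of $\mathcal B\cap\operatorname{int}(\mathcal D)$. Let $W$ be given by Proposition 1 with $T=0$. Then $W=0$ on $\Gamma$, and by scaling $\chi$ we may assume $W>4$ on $\partial\mathcal D$.

Put $w=\psi(W)$, where $\psi$ is smooth and nondecreasing, $\psi(s)=s$ for $s\le3$, and $\psi$ is constant on $[4,\infty]$. Then $w$ is smooth on $\mathcal D$ and
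$$\nabla w\cdot u\le0\ \text{ on }\mathcal D,\qquad\nabla w\cdot u\le-w\ \text{ on }\{w\le3\}.\tag{6}$$
Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For large $N$ define
$$\tilde f(y)=u(y)-\lambda(y)\,y,\qquad\lambda=\zeta(w)e^{N(w-2)}.$$
This field satisfies A3 and $\tilde f\preceq u\ll k$.

On $\{w\le1\}$ we have $\lambda\le e^{-N}$, and $\lambda=0$ where $w\le1/2$. By (6), $\dot w\le-w/2$ on $\{w\le1\}$ for large $N$. Trajectories in this set thus enter $\{w\le1/2\}\subset\mathcal B$, where $\tilde f=u$, and converge to $z$. This applies in particular to the trajectory of $x$.

Fix $r>0$ such that $r\mathbf 1\ll z$, and such that $W>4$ and $u\gg0$ on $Q=[0,r]^n$. On $Q$, the function $\lambda$ is a constant $\Lambda\ge e^N$ and $\tilde f=\Lambda(u/\Lambda-y)$. For large $N$, the map $u/\Lambda$ is a contraction of $Q$ into its interior. As in Proposition 4, $Q$ is attracted to a stable fixed point $x_{\tilde f}^\ast\ll z$.

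iii) *Bistability.* It remains to show that almost every trajectory leaves the compact set $\Omega=\{w\ge1\}\setminus[0,r)^n$. Put $\mu(y)=\|y\|_2^{-n-1}$ and $\varrho=\mu/\lambda$. Since $\operatorname{div}(\mu y)=-\mu$, on $\Omega$ we have
$$\operatorname{div}(\varrho\tilde f)=\mu+\lambda^{-1}\big[\operatorname{div}(\mu u)-N\mu\,\nabla w\cdot u\big].$$
Where $1\le w\le3$, the bracket is positive for large $N$ by (6). Where $w\ge3$, the right-hand side is at least $\mu-e^{-N}|\operatorname{div}(\mu u)|$. So $\operatorname{div}(\varrho\tilde f)>0$ on $\Omega$ for large $N$.

Let $Z$ be the compact set of points whose trajectories stay in $\Omega$, and let $Z_t=\phi_{\tilde f}(t,Z)\subseteq Z$. Liouville's formula gives
$$0\ge\int_{Z_1}\varrho-\int_Z\varrho=\int_0^1\!\!\int_{Z_t}\operatorname{div}(\varrho\tilde f)\,dy\,dt.$$
Hence $Z$ has measure zero, which proves A1. ∎

### C. Converse Theorems

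We first show that the assumption of ordered basins cannot be weakened, even when the inequality holds on the whole state space.

**Theorem 2.** Let $h\in C^1$ satisfy A1 and A3, and let its Jacobian at $x_h^\bullet$ be Hurwitz. If the basins of $h$ are not ordered, there is a smooth $f\ll h$ satisfying A1–A3 such that $x_f^\bullet\notin\mathcal C_h^\ast$ but $\mathcal C_f^\ast\not\supseteq\mathcal C_h^\ast$. ⋄

*Proof:* Take $y\preceq x$ with $x\in\mathcal B_h^\ast$ and $y\in\mathcal B_h^\bullet$. As the basins are open, we may assume that both points lie in $\operatorname{int}(\mathcal D)$ and that $y\ll x$. By persistence of hyperbolic sinks and continuous dependence, for small $\eta>0$ the field $h-\eta\mathbf 1$ satisfies A3 and has a fixed point $z\in\mathcal B_h^\bullet$ that attracts $y$. Note that $h(z)=\eta\mathbf 1\gg0$.

Go from $x$ down to $y$. Then follow a fine polygon inscribed in the trajectory of $h-\eta\mathbf 1$ until it enters a ball around $z$ on which $h\gg0$, and go straight to $z$. This path is $h$-admissible. Proposition 5 gives a field $f$ with $x_f^\bullet=z$ and $x\in\mathcal B_h^\ast\cap\mathcal B_f^\bullet$. ∎

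Next we determine which estimates monotone bounding systems can provide for a given $f$.

**Theorem 3.** Let $f$ satisfy A1 and A3, and let $K\subset\operatorname{int}(\mathcal D)$ be nonempty and compact. Exactly one of the following holds.

(a) There is a smooth strongly monotone system $h$ satisfying A1–A3, with $f\ll h$ on $\Sigma_h$, $x_f^\bullet\in\mathcal B_h^\bullet$ and $K\subset\mathcal B_h^\ast$.

(b) For every $\varepsilon>0$ there is a smooth field $\tilde f\preceq f+\varepsilon\mathbf 1$ satisfying A1–A3, with $x_{\tilde f}^\bullet=x_f^\bullet$ and $K\cap\mathcal B_{\tilde f}^\bullet\ne\emptyset$. ⋄

*Proof:* Assume (a). By compactness, $f+\varepsilon\mathbf 1\preceq h$ on $\Sigma_h$ for some $\varepsilon>0$. Theorem 1(i) gives $\mathcal B_h^\ast\subseteq\mathcal C_{\tilde f}^\ast$ for every bistable $\tilde f\preceq f+\varepsilon\mathbf 1$ with $x_{\tilde f}^\bullet=x_f^\bullet$. So (b) fails.

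If (a) fails, then case (ii) of Proposition 6 below occurs for all small $\varepsilon$, which gives (b). That proposition relies only on Propositions 4 and 5. ∎

Let $\mathcal I_f$ be the open set of points $x\in\operatorname{int}(\mathcal D)$ for which (a) holds with $K=\{x\}$. By Theorem 1, $\mathcal I_f\subseteq\mathcal C_f^\ast$. A compact subset of $\mathcal I_f$ is covered by finitely many basins as in (a), which rules out (b). Hence a single bounding system serves the whole compact set.

Theorem 3 also shows that $\mathcal I_f$ is optimal. An inner estimate containing a further point of $\operatorname{int}(\mathcal D)$ fails, for every $\varepsilon>0$, for some bistable field below $f+\varepsilon\mathbf 1$ with the same fixed point $x_f^\bullet$. The next result and Remark 1 show that, within $\operatorname{int}(\mathcal D)$, the set $\mathcal I_f$ contains every inner estimate available from [1].

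**Corollary 2.** Let $f$ satisfy A1 and A3. Let $h\in C^1$ be uniformly eventually monotone and satisfy A1–A2, with $f\preceq h$ on $\mathcal D$ and $x_f^\bullet\notin\mathcal B_h^\ast$. Then $\mathcal B_h^\ast\cap\operatorname{int}(\mathcal D)\subseteq\mathcal I_f$. If $h=f$ satisfies these assumptions, then $\mathcal I_f=\mathcal B_f^\ast\cap\operatorname{int}(\mathcal D)$. ⋄

*Proof:* Choose $\rho>0$ with $a=(x_h^\ast+2\rho\mathbf 1)\wedge\mathbf 1\in\mathcal B_h^\ast$. If $0\ll y\preceq a$, then $[0,y]$ lies in $\mathcal C_h^\ast$ and has nonempty interior. It therefore meets $\mathcal B_h^\ast$, and order-convexity gives $y\in\mathcal B_h^\ast$. Since $h\succeq f$, we have $\phi_h(t,\cdot)\gg0$ for $t>0$. Consequently, the nondecreasing function
$$\chi(y)=\sum_i\max\{y_i-(x_h^\ast)_i-\rho,\,0\}^2$$
is at least $\rho^2$ at positive times along every trajectory outside $\mathcal B_h^\ast$.

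Apply Proposition 1 to $h$ and $\chi$, with $T$ from Definition 1. Then $W$ is nondecreasing, so $\nabla W\succeq0$. Let $x\in\mathcal B_h^\ast\cap\operatorname{int}(\mathcal D)$ and $c>W(x)$. For small $\varepsilon$, every $\tilde f\preceq f+\varepsilon\mathbf 1$ satisfies
$$\nabla W\cdot\tilde f\le-c+\varepsilon\nabla W\cdot\mathbf 1<0\quad\text{on }\{W=c\}.$$
The compact set $\{W\le c\}$ is then forward-invariant for $\tilde f$ and does not contain $x_f^\bullet$. So (b) fails for $K=\{x\}$, and $x\in\mathcal I_f$. When $h=f$, the reverse inclusion follows from Proposition 2(ii)–(iii). ∎

If the basins of $f$ are not ordered, lower sets contained in $\mathcal C_f^\ast$ cannot exhaust $\mathcal B_f^\ast$. One additional state removes this obstruction. Define $\iota:[0,1]^n\to[0,1]^{n+1}$ by
$$\iota(x)=\Big(x,\ \frac{n+1-\mathbf 1\cdot x}{n+2}\Big),$$
and let $P$ be its constant Jacobian matrix. No two distinct points of its image are comparable.

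**Theorem 4.** Let $f$ satisfy A1 and A3.

(i) Let $h$ be a bistable system on $[0,1]^{n+1}$ with ordered basins. Assume that $Pf(x)\ll h(\iota(x))$ whenever $\iota(x)\in\Sigma_h$, and that $\iota(x_f^\bullet)\notin\mathcal C_h^\ast$. Then $\iota^{-1}(\mathcal B_h^\ast)\subseteq\mathcal C_f^\ast$.

(ii) If $f\in C^1$, then for every compact $K\subset\mathcal B_f^\ast$ there is a smooth strongly monotone $h$ as in (i) such that $K\subset\iota^{-1}(\mathcal B_h^\ast)\subset\mathcal B_f^\ast$. ⋄

*Proof:* (i) Let $L=\mathcal C_h^\ast$, and consider the points $\iota(x)\notin L$ at which $Pf(x)\preceq h(\iota(x))$ fails. They stay at a positive distance from $L$. Otherwise they would accumulate on $\Sigma_h$, where the inequality is strict.

Hence the curves $\xi(t)=\iota(\phi_f(t,x))$ satisfy (1) for large $\gamma$, and $\iota^{-1}(L)$ is forward-invariant for $f$. This closed set does not contain $x_f^\bullet$, so it misses $\mathcal B_f^\bullet$. Its open subset $\iota^{-1}(\mathcal B_h^\ast)$ then misses $\mathcal C_f^\bullet$.

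(ii) Apply Proposition 1 to $f$ and $x_f^\ast$, with $\chi=1$ outside a compact subset of $\mathcal B_f^\ast$. Take $c>0$ with $W<c$ on $K$. Truncate $W-c$ smoothly above the level $1$, and approximate the result in $C^1(\mathcal D)$ by a polynomial $V_0$. For a close enough approximation,
$$K\subset\{V_0<0\},\qquad\{V_0\le0\}\subset\mathcal B_f^\ast,\qquad\nabla V_0\cdot f<0\ \text{ on }\{V_0=0\}.$$
For $\xi=(x,y)\in[0,1]^{n+1}$, put $s(\xi)=y-\iota_{n+1}(x)$ and
$$V(\xi)=V_0(x)+c_1s,\qquad u(\xi)=Pf(x)-c_2s\,e_{n+1}-c_3s^2\xi,$$
where $e_{n+1}$ is the last unit vector.

Since $\nabla s\gg0$ and $s(0)<0<s(\mathbf 1)$, a large $c_1$ gives $\nabla V\gg0$ and $V(0)<0<V(\mathbf 1)$. We have $s\le-1/(n+2)$ on the face $y=0$ and $s\ge1/(n+2)$ on the face $y=1$. So a large $c_2$ makes $u$ satisfy A3 for every $c_3\ge0$.

On $\{V=0,\ s=0\}$ we have $\nabla V\cdot u=\nabla V_0\cdot f<0$. Also, $\nabla V\cdot\xi>0$ on the compact set $\{V=0\}$. A large $c_3$ therefore gives $\nabla V\cdot u<0$ on all of $\{V=0\}$. Proposition 4, applied to $u$ and $V$, yields the required $h$, because $V\circ\iota=V_0$ and $u\circ\iota=Pf$. ∎

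By reflection, Theorems 3 and 4 also give inner estimates for $x_f^\bullet$. Their complements are outer estimates of $\mathcal B_f^\ast$.

## V. Computation of Bounding Systems

Let $f$ and $K$ be as in Theorem 3. Let $\ell$ be a Lipschitz constant of $f$, let $|f|\le M$, and let $|f_i|\ge m>0$ on the faces $x_i\in\{0,1\}$. Fix a smooth probability density $\omega$ supported in the unit ball, and put $\nu=\sum_i\|\partial_i\omega\|_{L^1}$.

For $0<\varepsilon<m/2$, set $\rho=\varepsilon/(32\ell)$ and $c=\min\{\rho,\varepsilon/(8M)\}$. Choose $\tau,\delta>0$ such that $1/\delta$ is an integer, $\delta\mathbf 1\ll x$ for all $x\in K$, and
$$\tau\ell(M+\varepsilon)<\varepsilon,\qquad\tau\nu M^2\le\rho\varepsilon/8,\qquad\delta\le\min\{\rho,\tau\varepsilon/8\}.\tag{7}$$
We use the grid $\mathcal G=\{\delta,2\delta,\dots,1-\delta\}^n$ and the map $E(y)=y+\tau(f(y)+\varepsilon\mathbf 1)$.

**Algorithm 1** (computation of an increasing barrier).

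1. Let $\mathcal M$ be the set of $y\in\mathcal G$ such that $y\ll x$ for some $x\in K$.
2. While there are $y\in\mathcal M$ and $y'\in\mathcal G\setminus\mathcal M$ with $y'\ll E(y)$, add $y'$ to $\mathcal M$.
3. Put $d(x)=\min_{y\in\mathcal M}\max_i(x_i-y_i)$ for $x\in\mathbb R^n$.
4. If $d(x_f^\bullet)\le8\rho$, report failure. Otherwise return
$$V(x)=d_\rho(x)+\frac cn\,\mathbf 1\cdot x-4\rho,\qquad d_\rho(x)=\int d(x-\rho v)\,\omega(v)\,dv.$$

**Proposition 6.** (i) If Algorithm 1 returns $V$, then $V$ satisfies the assumptions of Proposition 4, and the system (5) satisfies (a) of Theorem 3.

(ii) If it reports failure, there is a smooth $\tilde f\ll f+2\varepsilon\mathbf 1$ satisfying A1–A3, with $x_{\tilde f}^\bullet=x_f^\bullet$ and $K\cap\mathcal B_{\tilde f}^\bullet\neq\emptyset$. ⋄

*Proof:* We have $m-\ell y_i\le f_i(y)\le\ell(1-y_i)-m$ and $\tau\ell<1$. Hence $\delta\mathbf 1\ll\tau m\mathbf 1\preceq E(y)\ll\mathbf 1$ on $\mathcal D$. Whenever $\delta\mathbf 1\ll x\preceq\mathbf 1$, some grid point $y$ satisfies $y\ll x\preceq y+\delta\mathbf 1$. Therefore
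$$d\le\delta\quad\text{on }K\cup E(\mathcal M).\tag{8}$$
The function $d$ is nondecreasing and $1$-Lipschitz, and $d(x+s\mathbf 1)=d(x)+s$. Every grid point below a point of $\mathcal M$ belongs to $\mathcal M$.

(i) On $\mathcal D$ we have $\nabla V\gg0$ and $|V-d+4\rho|\le2\rho$. Thus $V<0$ on $K$ and $V(x_f^\bullet)>0$. In particular, $V(0)<0<V(\mathbf 1)$.

Let $V(x)=0$ and $|w-x|\le\rho$. Then $s=d(w)\in[\rho,7\rho]$. Some point of $\mathcal M$ lies above $w-s\mathbf 1$, so the least grid point $y\succeq w-s\mathbf 1$ exists and belongs to $\mathcal M$. It satisfies
$$x_i-8\rho\le y_i\le\max\{\delta,\,w_i-s+\delta\}\le x_i+\delta.$$
Hence $|f(x)-f(y)|\le8\rho\ell=\varepsilon/4$, and
$$w+\tau f(x)\preceq E(y)+(s-3\tau\varepsilon/4)\mathbf 1.$$
By (7) and (8), $d(w+\tau f(x))\le d(w)-5\tau\varepsilon/8$. Averaging over $w$ gives
$$d_\rho(x+\tau f(x))-d_\rho(x)\le-5\tau\varepsilon/8.$$
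Placing one derivative on $d$ and one on the mollifier bounds the second derivative of $d_\rho$ in the direction $f(x)$ by $\nu M^2/\rho$. Taylor's formula and (7) now yield
$$\nabla V(x)\cdot f(x)\le-\frac{5\varepsilon}8+\frac\varepsilon{16}+cM<0.$$
So Proposition 4 applies, and (a) follows.

(ii) The field $k=f+2\varepsilon\mathbf 1$ satisfies A3. There are $x\in K$ and $y^0,\dots,y^J\in\mathcal M$ such that
$$y^0\ll x,\qquad y^{j+1}\ll E(y^j),\qquad z':=x_f^\bullet-9\rho\mathbf 1\ll y^J.$$
Since $f(x_f^\bullet)=0$, each coordinate of $x_f^\bullet$ is at least $m/\ell>9\rho$. Thus $z'\in\operatorname{int}(\mathcal D)$. Consider the path
$$x,\ y^0,\ E(y^0),\ y^1,\ \dots,\ y^J,\ z',\ x_f^\bullet.$$
Its strictly descending edges are $k$-admissible. On the edge from $y^j$ to $E(y^j)$, the field $f$ differs from $f(y^j)$ by less than $\varepsilon$ by (7), so the velocity $f(y^j)+\varepsilon\mathbf 1$ is admissible. On the last edge, $|f|\le9\rho\ell<\varepsilon$, so $k\gg0$ there. Proposition 5 completes the proof. ∎

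Suppose we halve $\varepsilon$ after each failure. By Theorem 3 and Proposition 6, the procedure stops if and only if a bounding system as in (a) exists. For fixed $f$ and $K$, we can take $\tau$ of order $\varepsilon^2$ and $\delta$ of order $\varepsilon^3$. A run then uses $O(\varepsilon^{-3n})$ evaluations of $f$, so the procedure is not intended for large $n$.

## VI. Examples

### A. The Closures Cannot Be Omitted

On $\mathbb R^3$, with $r^2=x_1^2+x_2^2$, consider
$$f(x)=\Big(\frac{x_1(1-r^2)+x_2^2}{1+r^2},\ \frac{x_2(1-r^2)-x_1x_2}{1+r^2},\ x_3-x_3^3\Big).$$
In polar coordinates, $\dot r=r(1-r^2)/(1+r^2)$ and $\dot\vartheta=-r\sin\vartheta/(1+r^2)$. Thus $(x_1,x_2)\to(1,0)$ unless the initial state lies in the invariant half-plane $\Pi=\{x_1\le0,\ x_2=0\}$. The system satisfies A1–A2 with $x_f^\ast=(1,0,-1)$, $x_f^\bullet=(1,0,1)$ and $\mathcal B_f^\ast=\{x_3<0\}\setminus\Pi$.

Since $|f_i+x_i|\le2$ for $i=1,2$, the monotone bistable fields
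$$g=(-x_1-2,\,-x_2-2,\,x_3-x_3^3),\qquad h=(-x_1+2,\,-x_2+2,\,x_3-x_3^3)$$
satisfy $g\preceq f\preceq h$. Here $x_g^\ast=(-2,-2,-1)$, $x_h^\ast=(2,2,-1)$ and $\mathcal B_g^\ast=\mathcal B_h^\ast=\{x_3<0\}$, so (3) holds. Nevertheless, $(0,0,-1)\in\mathcal B_h^\ast\setminus\mathcal B_f^\ast$. The proof in [1] assumes that the trajectory under consideration converges to one of the two stable fixed points, whereas A1 ensures this only on a dense set.

### B. A System Without Global Monotone Bounds

On $\mathcal D=[-3,3]^2$, with $y=x_1+x_2$, consider
$$\dot x_1=-x_1+\frac y{1+y^2}-2\cos\frac{\pi y}2,\qquad\dot x_2=-x_2+\frac y{1+y^2}+2\cos\frac{\pi y}2.$$
This field $f$ points strictly inward, and $\dot y=y(1-y^2)/(1+y^2)$. The system is bistable, with $x^\ast=-\mathbf 1/2$, $x^\bullet=\mathbf 1/2$ and basins $\{y<0\}$, $\{y>0\}$.

We claim that no forward-invariant box $[a,b]$ with $a\ll b$ contains exactly one of the two stable fixed points. By the symmetry $(x_1,x_2)\mapsto(-x_2,-x_1)$, we may suppose that it contains $x^\ast$ only. It then misses $\mathcal B^\bullet$, so $b_1+b_2=-1+t$ with $0\le t\le1$, and $b_2\le-1/2+t$. Invariance requires
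$$0\ge f_2(b)\ge-t+2\sin(\pi t/2)\ge t,$$
so $b=x^\ast$. For small $s>0$, the point $(-1/2,-1/2-s)$ then lies on the right face of the box. There $f_1\ge2\sin(\pi s/2)>0$, a contradiction.

Under the hypotheses of [1, Theorem 1], the set $\{x\in\mathcal D\mid x\preceq x_h^\ast\}$ would be such a box, by the comparison principle and Remark 1. Those hypotheses therefore cannot be met for any orthant order. Likewise, no invariant hyperrectangle with nonempty interior from [8, Theorem 1] separates the fixed points.

In contrast, after rescaling $\mathcal D$, Proposition 4 applies to $V=y+c$ for every $c\in(0,1)$. It gives strongly monotone bounding systems in the sense of (2), whose basins $\{y<-c\}$ exhaust $\mathcal B_f^\ast$.

## VII. Conclusion

We have shown that, on a product of intervals, the closures of basins can be compared as soon as the bounding systems have ordered basins and the vector fields are ordered on the separatrices. For fields pointing strictly into a compact box, we identified the largest inner estimate that is robust to arbitrary decreases and small increases of the field. Strongly monotone bounding systems exhaust this set. With one additional state, they exhaust the entire basin of a $C^1$ bistable system.

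The systems we construct bound basins, and need not bound individual trajectories. Theorem 4(ii) is an existence result, since its proof starts from a Lyapunov function of $f$. Finally, bistability of $f$ remains an assumption, as in [1]. Without it, the proof of Theorem 1 still shows that $\mathcal C_h^\ast$ and $\mathcal C_g^\bullet$ are forward-invariant for $f$.
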